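# Resonance Is Rare: A Sum Rule for the LMS Algorithm with Momentum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Temporal dependence can make the least mean square (LMS) algorithm with momentum diverge by parametric resonance, at gains for which the averaged algorithm is stable. We ask how many gains a given signal can spoil. The answer is a sum rule, valid for every input sequence and with a sharp constant, which bounds the loss of convergence rate integrated over the gain. It follows that a second-moment condition, without any mixing, yields the rate and the order of steady-state error predicted by small-gain theory for most gains, far beyond the usual scaling. Moreover, at condition number $\kappa$, drawing the gain once at random preserves acceleration under arbitrarily dependent relative fluctuations of order $\kappa^{-1/4}$. A fixed gain tolerates at most order $\kappa^{-1/2}$, and the order $\kappa^{-1/4}$ cannot be exceeded even for independent data.**

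***Index Terms*—least mean square methods, momentum, dependent data, Lyapunov exponents, sum rules**

## I. Introduction

The *least mean square* (LMS) method of B. Widrow and M. E. Hoff [1] adapts a linear filter by stochastic gradient steps with a fixed gain $\mu$. Adding the *heavy-ball* term of B. T. Polyak [2], with coefficient $\gamma$, gives the LMS method with momentum, analyzed by S. Roy and J. J. Shynk [3].

For independent data and small gains, K. Yuan, B. Ying and A. H. Sayed [4] showed that this method behaves like plain LMS with gain $\mu/(1-\gamma)$. L. Gerencsér, B. Cs. Csáji and S. Sabanis [5] outlined a weak convergence analysis for stationary, ergodic and mixing signals, in which $\gamma\to1$ while $c=\mu/(1-\gamma)^2$ is fixed. Their associated ODE is stable for every $c$, and its decay rate is the same for all large $c$. Recently, Y. Jin, X. Zheng and L. Guo [6] proved stability for small gains under a conditional excitation condition, which allows nonstationary signals.

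Large values of $c$ matter, since accelerating an ill-conditioned problem requires them. For independently sampled mini-batches, R. Bollapragada, T. Chen and R. Ward [7] proved that the accelerated rate survives if the batches are large enough; see [8], [9] for later results on the batch size.

For dependent data the ODE can be misleading when $c$ is large. K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe and M. White [10] observed that the algorithm is a parametric oscillator, which periodic inputs can drive to divergence. A guarantee for a prescribed gain must therefore exclude such inputs, or be conservative enough to cover them.

This paper reverses the question. *Given the signal, for how many gains can the prediction of the averaged algorithm fail?* Let $A_n$ be the instantaneous input correlation matrix, and let $\ell(\mu)\ge0$ be the loss in the almost sure exponential rate relative to Polyak's rate $\sqrt\gamma$. In its simplest form, the answer is

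$$
\frac1\pi\int_a^b \ell(\mu)\,\frac{\sqrt{(\mu-a)(b-\mu)}}{\mu^2}\,d\mu\ \le\ \log\det \mathbb E A_0-\mathbb E\log\det A_0, \tag{1}
$$

for every interval $[a,b]$ on which the averaged algorithm has rate $\sqrt\gamma$. The right-hand side involves only the law of a single observation. Dependence can concentrate the loss on a few gains, but it cannot raise the total above this bound. Theorem 1 is a version for individual sequences that also covers singular $A_n$. Theorems 2 and 3 give the consequences for steady-state error and for acceleration.

The method comes from spectral theory. Bounding transfer matrices on average over the energy is the idea of P. Deift and R. Killip [11], developed into sum rules by R. Killip and B. Simon [12]. Local versions based on regularized determinants are in [13], block versions for channels with a common band are in [14], and the function $x-1-\log x$ appears in a sum rule of [15]. We also use the positivity of Koplienko's spectral shift function, whose relevance to [11] was suggested by F. Gesztesy, A. Pushnitski and B. Simon [16]. Here that positivity gives a sharp inequality for modes with different bands, without an error term. Randomization against periodicities is also an old device in Hamiltonian Monte Carlo [17]. We have not found (1), or its consequences below, in the literature.

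## II. Preliminaries

Given $\mathbb R^p$-valued inputs $x_n$ and real outputs $y_n$, the algorithm is

$$
\theta_n=\theta_{n-1}+\mu x_n(y_n-x_n^\top\theta_{n-1})+\gamma(\theta_{n-1}-\theta_{n-2}), \tag{2}
$$

with $\mu>0$ and $0<\gamma<1$. We write $\rho:=\sqrt\gamma$. If $\theta^*$ is the mean-square optimal filter, then $\Delta_n:=\theta_n-\theta^*$ satisfies

$$
\Delta_n=\big((1+\gamma)I-\mu A_n\big)\Delta_{n-1}-\gamma\Delta_{n-2}+\mu w_n, \tag{3}
$$

where $A_n=x_nx_n^\top$ and $w_n=x_n(y_n-x_n^\top\theta^*)$. In block (mini-batch) LMS, $A_n$ and $w_n$ are averages of such terms. We cover both cases by studying (3) under the following conditions.

**[C0]** The process $(A_n,w_n)$, $n\in\mathbb Z$, is integrable, strictly stationary and ergodic, and each $A_n$ is symmetric positive semidefinite.

**[C1]** The matrix $R:=\mathbb EA_0$ is non-singular.

We use coordinates in which $R=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$, with $0<\sigma_1\le\dots\le\sigma_p$.

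Let $U_n:=(\Delta_n,\Delta_{n-1})$, and let $\Phi_n$ be the matrix taking $U_0$ to $U_n$ when $w\equiv0$. By the Furstenberg–Kesten theorem [18], almost surely and in any operator norm,

$$
\chi(\mu):=\lim_{n\to\infty}\tfrac1n\log\|\Phi_n\|=\inf_n\tfrac1n\,\mathbb E\log\|\Phi_n\|. \tag{4}
$$

If $\chi(\mu)<0$, iterating (3) into the past gives an almost surely convergent series. Its sum $(\Delta_n^\infty)$ is the unique stationary solution [19, Theorem 1.1], and every other solution approaches it exponentially fast.

Since $\det\Phi_n=\gamma^{np}$, the *loss*

$$
\ell(\mu):=\chi(\mu)-\log\rho
$$

is non-negative. For the averaged algorithm, where $A_n\equiv R$, it vanishes precisely when

$$
\mu_-:=\frac{(1-\rho)^2}{\sigma_1}\ \le\ \mu\ \le\ \mu_+:=\frac{(1+\rho)^2}{\sigma_p}. \tag{5}
$$

We call $(\mu_-,\mu_+)$ the *window*. In the scaling of [5] it corresponds to $c>1/(4\sigma_1)$.

## III. A Sum Rule for LMS with Momentum

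Up to and including Theorem 1, $A_1,\dots,A_n$ are arbitrary deterministic positive semidefinite matrices, and $R$ is any positive definite matrix with a non-empty window. Put $A_k:=R$ for $k\notin[1,n]$, and $V_k:=A_k-R$. The letters $A$, $R$, $V$ also denote the corresponding block diagonal operators on square summable sequences $\mathbb Z\to\mathbb C^p$. Note that $V$ has finite rank.

**A self-adjoint form.** The substitution $\Delta_k=\rho^ku_{k+1}$ turns (3) into

$$
\big((L-\mu A)u\big)_k=-\mu\rho^{1-k}w_k,\qquad (Lu)_k:=(1+\gamma)u_k-\rho(u_{k+1}+u_{k-1}). \tag{6}
$$

The operator $L$ is self-adjoint, with spectrum $[(1-\rho)^2,(1+\rho)^2]$.

For $\mu$ in the window, define $\varphi_j\in(0,\pi)$ by $2\rho\cos\varphi_j=1+\gamma-\mu\sigma_j$. Set $\varphi:=\operatorname{diag}(\varphi_j)$ and $\Omega:=2\rho\sin\varphi$, so that

$$
\Omega_{jj}^2=\big(\mu\sigma_j-(1-\rho)^2\big)\big((1+\rho)^2-\mu\sigma_j\big). \tag{7}
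$$

The *amplitudes* $\zeta_k=(\zeta_k^+,\zeta_k^-)\in\mathbb C^{2p}$ of a sequence $u$ are defined by

$$
u_k=\Omega^{-1/2}(\zeta_k^++\zeta_k^-),\qquad u_{k+1}=\Omega^{-1/2}(e^{i\varphi}\zeta_k^++e^{-i\varphi}\zeta_k^-). \tag{8}
$$

Thus $U_k=\rho^kB\zeta_k$, with an invertible matrix $B$ that depends only on $\mu,\gamma,R$. We use the norm $\|U\|_\mu:=|B^{-1}U|$. If $T_n$ takes $\zeta_0$ to $\zeta_n$ along solutions of $(L-\mu A)u=0$, then

$$
\|\Phi_n\|_\mu=\rho^n\|T_n\|,\qquad |\Delta_k|^2\le2\|\Omega^{-1}\|\,\|U_k\|_\mu^2. \tag{9}
$$

**Complex gains.** For $z\in\mathbb C\setminus[0,\infty)$ let

$$
G(z):=(L-zR)^{-1},\qquad d(z):=\det\big(I-zVG(z)\big).
$$

The boundary values of this scalar function control the whole matrix $T_n$.

**Lemma 1.** *The functions $d(z)$ and $z\operatorname{tr}(VG(z))$ extend continuously from the upper half-plane to the window. There the second function is purely imaginary, $|d(\mu)|\ge1$, and $\|T_n\|\le2|d(\mu)|$.*

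**Lemma 2.** *There is a finite positive measure $\eta$, compactly supported in $[0,\infty)$, such that for $z\notin[0,\infty)$,*

$$
d(z)\,e^{z\operatorname{tr}(VG(z))}=e^{F(z)},\qquad F(z):=-\int\frac{z^2}{(1-zt)^2}\,\eta(dt). \tag{10}
$$

*For $r>0$ put $J_n(r):=-F(-r)$ and $Y:=rG(-r)^{1/2}VG(-r)^{1/2}$. Then*

$$
J_n(r)=\operatorname{tr}Y-\log\det(I+Y)=r^2\!\int_0^1\!(1-s)\operatorname{tr}\!\Big[\big(V(L+rR+srV)^{-1}\big)^2\Big]ds. \tag{11}
$$

The lemmas are proved in Appendices A and B. Lemma 2 is a case of Koplienko's formula, see [16].

**Integration over the gain.** Set $h(\mu):=\log|d(\mu)|\ge0$. By Lemma 1, the function $e^F$ extends continuously to the window and has no zeros there. Hence $F$ also extends continuously, and $\operatorname{Re}F(\mu)=h(\mu)$.

Fix $r>0$ and $\mu_-<a<b<\mu_+$. The map $\tau(z):=rz/(z+r)$ preserves the upper half-plane. With $s=r/(1+rt)$ we have $z/(1-zt)=\tau s/(s-\tau)$. Therefore

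$$
\frac{F(z)}{\tau^2}=-\int\frac{m(ds)}{(s-\tau)^2}, \tag{12}
$$

where $m$ is the image of $s^2\eta(dt)$. This is a positive measure of total mass $J_n(r)$.

Differentiating the Stieltjes transform of the semicircle law gives, for $\beta>0$ and non-real $\xi$,

$$
-\int_{-\beta}^{\beta}\frac{\sqrt{\beta^2-x^2}}{(\xi-x)^2}\,dx=\pi\Big(1-\big(1-\beta^2/\xi^2\big)^{-1/2}\Big).
$$

The root is the principal one, so the right-hand side has real part at most $\pi$. Now evaluate (12) at $x+i\epsilon$, integrate against the semicircle over $[\tau(a),\tau(b)]$, take real parts, and let $\epsilon\downarrow0$. This yields

$$
\int_{\tau(a)}^{\tau(b)}h\big(\tau^{-1}(x)\big)\sqrt{(x-\tau(a))(\tau(b)-x)}\,\frac{dx}{x^2}\le\pi J_n(r).
$$

Substitute $x=\tau(\mu)$, for which $dx/x^2=d\mu/\mu^2$. The inequality becomes $\int_a^bhW_r\,d\mu\le J_n(r)$, with

$$
W_r(\mu):=\frac{\sqrt{(\mu-a)(b-\mu)}}{\pi\mu^2}\cdot\frac{r^2}{(\mu+r)\sqrt{(a+r)(b+r)}}. \tag{13}
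$$

As $r\to\infty$, $W_r$ tends to the first factor in (13), which we denote by $W_\infty$. Also $rG(-r)\to R^{-1}$ in norm, so $J_n(r)$ tends to

$$
J_n(\infty):=\sum_{k=1}^n\Big[\operatorname{tr}(R^{-1}A_k)-p-\log\det(R^{-1}A_k)\Big]\in[0,\infty]. \tag{14}
$$

Fatou's lemma allows $r=\infty$, $a=\mu_-$ and $b=\mu_+$. Together with (9) and Lemma 1, this proves the main result.

**Theorem 1.** *Let $A_1,\dots,A_n$ be any positive semidefinite matrices, and let $R$ be positive definite. The function $h\ge0$ satisfies, for all $\mu$ in the window, all $\mu_-\le a<b\le\mu_+$ and all $0<r\le\infty$,*

$$
\|\Phi_n\|_\mu\le2\gamma^{n/2}e^{h(\mu)},\qquad \int_a^bh(\mu)W_r(\mu)\,d\mu\le J_n(r). \tag{15}
$$

Observe that (14) does not depend on the order of the data. For a stationary signal, (4) gives $n\ell(\mu)\le\log2+\mathbb Eh(\mu)$. Dividing by $n$ and letting $n\to\infty$, we obtain the following.

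**Corollary 1.** *Under C0 and C1, for all $\mu_-\le a<b\le\mu_+$ and $0<r\le\infty$,*

$$
\int_a^b\ell(\mu)W_r(\mu)\,d\mu\le\liminf_{n\to\infty}\tfrac1n\,\mathbb EJ_n(r). \tag{16}
$$

*For $r=\infty$ this is inequality (1).*

**Sharpness of the constant.** Take $p=1$, $[a,b]=[\mu_-,\mu_+]$ and $A_n=1+\delta\xi(-1)^n$, where $\xi$ is a fair random sign. Then $T_2$ has determinant one and trace $\big((1+\gamma-\mu)^2-\mu^2\delta^2\big)/\gamma-2$. Hence, on the window,

$$
2\rho\sinh\ell(\mu)=\big(\mu^2\delta^2-(\mu-1-\gamma)^2\big)_+^{1/2}.
$$

As $\delta\to0$, the loss concentrates at $\mu=1+\gamma$, and $\int_a^b\ell\,d\mu\sim\pi(1+\gamma)^2\delta^2/(4\rho)$. Since $W_\infty(1+\gamma)=2\rho/(\pi(1+\gamma)^2)$, the left-hand side of (1) is asymptotic to $\delta^2/2$. So is the right-hand side, which equals $-\frac12\log(1-\delta^2)$. The constant in (1) is thus optimal for every $\gamma$.

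## IV. LMS with Momentum without Mixing

For algorithm (2) with $p>1$ the matrices $A_n$ are singular, and (1) gives no information. A finite $r$ removes this difficulty, and it also takes advantage of cancellation over time. We measure that cancellation by second moments only.

**[C2]** There are $M<\infty$ and $H\in[0,1]$ such that, for all $N\ge1$,

$$
\mathbb E\Big\|\sum_{k=1}^N(A_k-R)\Big\|_F^2+\mathbb E\Big|\sum_{k=1}^Nw_k\Big|^2\le MN^{2H}.
$$

Here $\|\cdot\|_F$ is the Frobenius norm. Every square integrable stationary $(A_n,w_n)$ satisfies C2 with $H=1$. If $\mathbb Ew_0=0$, as in LMS, bounded spectral densities give $H=1/2$. Intermediate values describe long memory.

Choose a nominal gain $\mu_0$ with

$$
2\mu_-\le\mu_0\le\frac1{4\sigma_p}, \tag{17}
$$

and draw $\mu$ uniformly from $[\mu_0,2\mu_0]$, once and independently of the signal. In this section $\mathbb P$ and $\mathbb E$ refer to both sources of randomness, and $C$ denotes constants depending only on $R$ and $M$. By (17) and (7),

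$$
\rho>1/2,\qquad \Omega\ge\tfrac12\sqrt{\mu_0\sigma_1}\,I. \tag{18}
$$

**Lemma 3.** *Under C0–C2 and (17), $\mathbb EJ_n(\mu_0)\le Cn\mu_0^{3/2-H}$ for all $n\ge1/(1-\rho)$.*

**Lemma 4.** *Under the same conditions, let $\Gamma$ be the state $U_n$ reached from $U_0=0$. There is a function $Z\ge0$ of $\mu$ and $(A_k,w_k)_{1\le k\le n}$ such that*

$$
\|\Gamma\|_\mu\le4e^{h(\mu)+J_n(\mu_0)/2}\sqrt Z,\qquad \mathbb EZ\le Cn\mu_0^{2-H}.
$$

The proofs are given in Appendices C and D. A single parameter turns out to govern the rate, the probability of failure and the steady-state error.

**Theorem 2.** *Assume C0–C2 and (17), and put $\varepsilon:=\mu_0^{3/2-H}/(1-\gamma)$. Then*

$$
\mathbb E\,\ell(\mu)\le C\mu_0^{3/2-H}=C\varepsilon(1-\gamma). \tag{19}
$$

*Moreover, there is an event $\mathcal G$ on which $\chi(\mu)\le-(1-\gamma)/4$, and*

$$
\mathbb P(\mathcal G)\ge1-C\varepsilon,\qquad \mathbb E\big[|\Delta_0^\infty|^2\mathbf 1_{\mathcal G}\big]\le C\varepsilon. \tag{20}
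$$

*Proof.* Take $a=\mu_0/2$, $b=3\mu_0$ and $r=\mu_0$. On $[\mu_0,2\mu_0]$ the function $\mu_0W_r$ is bounded below by a positive absolute constant. Hence (16) and Lemma 3 give (19).

Let $n:=\lceil3/(1-\rho)\rceil$, so that $2\rho^n\le e^{-2}$ and $n\le8/(1-\gamma)$. Put $X:=h(\mu)+J_n(\mu_0)/2\ge0$. By (15) and Lemmas 3 and 4,

$$
\mathbb EX\le C\varepsilon,\qquad\mathbb EZ\le C\varepsilon\sqrt{\mu_0}.
$$

Divide the times $k\le0$ into blocks of length $n$, numbered backwards. Let $\Phi^{(j)},\Gamma^{(j)},X_j,Z_j$ be the above quantities for block $j\ge1$, and define

$$
\mathcal G:=\{\ell(\mu)\le(1-\gamma)/4\}\cap\{X_1+\dots+X_j\le j\text{ for all }j\ge1\}.
$$

The sequence $(X_j)$ is stationary. By the maximal ergodic inequality, the second event fails with probability at most $\mathbb EX$. By (19), the first fails with probability at most $C\varepsilon$.

Since $\log\rho\le-(1-\gamma)/2$, we have $\chi(\mu)\le-(1-\gamma)/4$ on $\mathcal G$. On this event the stationary state is $U_0^\infty=\sum_{j\ge1}\Phi^{(1)}\cdots\Phi^{(j-1)}\Gamma^{(j)}$, and

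$$
\|U_0^\infty\|_\mu\le4\sum_{j\ge1}e^{-2(j-1)+X_1+\dots+X_j}\sqrt{Z_j}\le4e^2\sum_{j\ge1}e^{-j}\sqrt{Z_j}.
$$

The Cauchy–Schwarz inequality gives $\mathbb E[\|U_0^\infty\|_\mu^2\mathbf 1_{\mathcal G}]\le C\varepsilon\sqrt{\mu_0}$. Now (9) and (18) imply (20). ∎

In the notation of [5], where $\lambda=1-\gamma$ and $\mu_0=c\lambda^2$, we have $\varepsilon=c^{3/2-H}\lambda^{2-2H}$. For $H=1/2$, the parameter $\varepsilon$ is exactly the equivalent gain $\mu_0/(1-\gamma)$. So, within (17), the rate and the order of error predicted in [5] hold for most gains throughout $c=o(1/\lambda)$. Mixing, boundedness and truncation are not needed.

**The exceptional gains.** Identify $\mathbb R^2$ with $\mathbb C$. For $0<\omega<\pi$ and $0<\delta\le1$ consider the rotating signal

$$
A_nu=u+\delta\,\xi e^{2in\omega}\,\bar u, \tag{21}
$$

where $\xi$ is uniform on the closed group generated by $e^{2i\omega}$. With $w_n=0$, this satisfies C0 and C1 with $R=I$, and $\|A_n-I\|_F=\sqrt2\,\delta$. Put $\mu_\omega:=1+\gamma-2\rho\cos\omega$.

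**Lemma 5.** *For the signal (21), $\ell(\mu)\ge\delta\sqrt\mu/16$ whenever $|\mu-\mu_\omega|\le\delta\mu/2$.*

See Appendix E for the proof. Given $\mu_0$ as in (17), choose $\mu_\omega=3\mu_0/2$ and $\delta=\mu_0^{(1-H)/2}$. By (18), $\sin\omega\ge\sqrt{\mu_0}/4$. Thus

$$
\Big\|\sum_{k=1}^N(A_k-I)\Big\|_F^2\le2\delta^2\min(N,1/\sin\omega)^2\le32N^{2H},
$$

and C2 holds with $M=32$. Lemma 5 applies to a fraction at least $\delta$ of the gains, so $\mathbb E\ell(\mu)\ge\mu_0^{3/2-H}/16$.

If, in addition, $1-\gamma=\delta\sqrt{\mu_0}/16$, then all these gains have $\chi(\mu)>0$, and $\delta=\varepsilon/16$. Hence both (19) and the probability bound in (20) are of optimal order, for every $H$. For $H<1$, divergent gains occur with $\varepsilon$ arbitrarily small.

## V. Comparing Fixed and Random Gains

We now determine how large the fluctuations of the input may be before acceleration is lost. For $\kappa\ge1$ and $0<\delta\le1/2$, let $\mathcal S(\kappa,\delta)$ be the class of signals, of any dimension, that satisfy C0 and

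$$
\kappa^{-1}I\le R\le I,\qquad \|R^{-1/2}A_0R^{-1/2}-I\|_F\le\delta\quad\text{a.s.}
$$

The comparison requires a lower bound for independent data. Its proof, in Appendix F, is the phase argument of L. Pastur and A. Figotin [20], with errors controlled uniformly in the gain.

**Lemma 6.** *There is an absolute constant $\delta_0\in(0,1]$ with the following property. Let $p=1$ and $A_n=1+\delta\xi_n$, where the $\xi_n$ are independent fair signs and $0<\delta\le\delta_0$. If $2(1-\rho)^2\le\mu\le1/4$, then $\ell(\mu)\ge\delta^2\mu/16$.*

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold.*

*(i) Let $\sqrt\gamma=1-1/(2\sqrt\kappa)$, and draw $\mu$ from the density $4\sqrt{(\mu-1/4)(1-\mu)}/(\pi\mu^2)$ on $[1/4,1]$. For every signal in $\mathcal S(\kappa,\delta)$,*

$$
\mathbb P\Big(\chi(\mu)\le-\frac1{4\sqrt\kappa}\Big)\ge1-16\,\delta^2\sqrt\kappa .
$$

*(ii) For every fixed pair $(\mu,\gamma)$, some signal in $\mathcal S(\kappa,\delta)$ has $e^{\chi(\mu)}\ge1-C_0/(\kappa\delta)$.*

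*(iii) Some i.i.d. signal in $\mathcal S(\kappa,\delta)$ has $e^{\chi(\mu)}\ge1-C_0/(\kappa\delta^2)$ for all pairs $(\mu,\gamma)$.*

*Proof.* In (i), we have $[1/4,1]\subset[\mu_-,\mu_+]$. Since $\int_a^bW_\infty\,d\mu=(a+b)/(2\sqrt{ab})-1$, the stated function $4W_\infty$ is indeed a density. As $x-\log(1+x)\le x^2$ for $x\ge-1/2$, each summand of (14) is at most $\delta^2$. Corollary 1 gives $\mathbb E\ell(\mu)\le4\delta^2$. The claim follows from Markov's inequality and $\log\rho\le-1/(2\sqrt\kappa)$.

For (ii) put $k=1$, and for (iii) put $k=2$. We may assume $\kappa\ge16$, since otherwise the bounds are trivial for $C_0\ge16$. We use signals of the form

$$
A_n=\operatorname{diag}\big(1,\ \tilde A_n/16,\ 1/\kappa\big),\qquad \mathbb E\tilde A_n=I.
$$

The last coordinate has characteristic polynomial $s^2-(1+\gamma-y)s+\gamma$, where $y=\mu/\kappa$. If $y<(1-\rho)^2$, its roots satisfy $0<s_2\le\rho\le s_1$ and $(1-s_1)(1-s_2)=y$. Otherwise $\rho\ge1-y/(1-\rho)$. In either case,

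$$
e^{\chi(\mu)}\ge1-\frac{\mu}{\kappa(1-\rho)}.
$$

If $\mu\ge4$, the first coordinate has a root below $-1$. It therefore remains to show that $\chi(\mu)>0$ when $\mu<4$ and $1-\rho<\delta^k\mu/C_0$. For large $C_0$, the gain $\tilde\mu:=\mu/16$ of the middle block then satisfies $2(1-\rho)^2\le\tilde\mu\le1/4$.

For (ii), let $\tilde A_n$ be the signal (21) with amplitude $\delta/\sqrt2$ and $\mu_\omega=\tilde\mu$. For (iii), let $\tilde A_n=1+\delta_0\delta\xi_n$, which does not depend on $(\mu,\gamma)$. Lemmas 5 and 6 give $\ell(\mu)\ge c_0\delta^k\mu$ with an absolute constant $c_0>0$. If $C_0\ge2/c_0$, then $\ell(\mu)>2(1-\rho)\ge|\log\rho|$, as required. ∎

Thus a fixed gain can guarantee a decay rate of order $\kappa^{-1/2}$ over $\mathcal S(\kappa,\delta)$ only if $\delta=O(\kappa^{-1/2})$. A single random draw raises the tolerance to order $\kappa^{-1/4}$. By (iii), assuming independence would not raise it further.

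## VI. Conclusions

A signal can destabilize LMS with momentum at selected gains, but its integrated effect on the convergence rate obeys a sharp bound that needs no mixing. This gives guarantees for most gains under second-moment conditions, and it shows that a randomly drawn gain tolerates arbitrary dependence up to the noise level that limits independent data.

The results concern almost sure rates, and errors outside an event of small probability. They do not assert mean-square stability or a Gaussian limit. The gain must also be drawn independently of the signal and lie in the window (5). Whether a similar bound holds when some modes are overdamped is left open.

## Appendix A: Proof of Lemma 1

*Proof.* The angles $\varphi_j$ continue analytically from the window into $\operatorname{Im}z>0$, where $\operatorname{Im}\varphi_j>0$. Direct substitution shows that $G(z)$ has the blocks

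$$
G_{mk}=i\,\Omega^{-1}e^{i\varphi|m-k|}. \tag{22}
$$

Both functions in the lemma involve only finitely many of these blocks, so they extend continuously. On the window, $\mu\operatorname{tr}(VG)=i\mu\sum_k\operatorname{tr}(V_k\Omega^{-1})$ is purely imaginary.

Let $E^\pm$ be the block columns with entries $E^\pm_m=\Omega^{-1/2}e^{\pm i\varphi m}$. Then $G=N+iE^-(E^+)^\top$, where $N_{mk}=0$ for $m\le k$, and

$$
N_{mk}=i\,(E_m^+E_k^--E_m^-E_k^+)\quad\text{for }m\ge k.
$$

The triangular equation $u=E^-+\mu NVu$ defines a $p\times p$ matrix solution of $(L-\mu A)u=0$ with $\zeta_0=(0,I)$. Restrict all matrices to the indices $1,\dots,n$. Since $\det(I-\mu NV)=1$, Sylvester's determinant identity gives

$$
d(\mu)=\det\Big(I-i\mu\sum_{k=1}^nE_k^+V_ku_k\Big).
$$

The matrix in parentheses is the coefficient of $E_m^-$ in $u_m$ for $m\ge n$. Writing $T_n$ in $p\times p$ blocks $T_{ij}$, this coefficient is $e^{i\varphi n}T_{22}$. Therefore $|d(\mu)|=|\det T_{22}|$.

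For any vector sequence $u$, (8) gives

$$
2\rho\operatorname{Im}(u_k^*u_{k+1})=|\zeta_k^+|^2-|\zeta_k^-|^2. \tag{23}
$$

For a solution of $(L-\mu A)u=0$, the left-hand side does not depend on $k$, because each $A_k$ is real and symmetric. So $T_n^*\Sigma T_n=\Sigma$ with $\Sigma=\operatorname{diag}(I,-I)$, and hence also $T_n\Sigma T_n^*=\Sigma$. In particular,

$$
T_{22}^*T_{22}=I+T_{12}^*T_{12},\qquad T_{22}T_{22}^*=I+T_{21}T_{21}^*,\qquad T_{11}^*T_{11}=I+T_{21}^*T_{21}.
$$

Thus all four blocks have norm at most $\|T_{22}\|$, and all singular values of $T_{22}$ are at least one. It follows that $|d(\mu)|\ge1$ and $\|T_n\|\le2\|T_{22}\|\le2|d(\mu)|$. ∎

## Appendix B: Proof of Lemma 2

*Proof.* Put $D:=L^{-1/2}VL^{-1/2}$ and $K_s:=L^{-1/2}(R+sV)L^{-1/2}$ for $0\le s\le1$. Since $R+sV=(1-s)R+sA$, we have $K_s\ge0$. Hence $I-zK_s$ is invertible for $z\notin[0,\infty)$.

Let $g(s)$ be the continuous logarithm, with $g(0)=0$, of

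$$
\det\big(I-szVG(z)\big)=\det\big((I-zK_s)(I-zK_0)^{-1}\big).
$$

Then $g'(0)=-z\operatorname{tr}(VG(z))$ and $g''(s)=-z^2\operatorname{tr}\big[(D(I-zK_s)^{-1})^2\big]$. By Taylor's formula, the first identity in (10) holds with

$$
F(z)=g(1)-g'(0)=\int_0^1(1-s)g''(s)\,ds.
$$

At $z=-r$ these two expressions give (11).

Left and right multiplication by $K_s$ are commuting non-negative operators on the space of Hilbert–Schmidt operators. Let $\nu_s$ be their joint spectral measure in the vector $D$. It is a positive measure of mass $\operatorname{tr}D^2$ on $[0,\|K_s\|]^2$, and

$$
\operatorname{tr}\big[(D(I-zK_s)^{-1})^2\big]=\iint\frac{\nu_s(dt,dt')}{(1-zt)(1-zt')}=\iint\!\int_0^1\frac{dx\,\nu_s(dt,dt')}{\big(1-z(xt+(1-x)t')\big)^2}.
$$

Take $\eta$ to be the image of $(1-s)\,dx\,\nu_s(dt,dt')\,ds$ under the map $xt+(1-x)t'$. ∎

## Appendix C: Proof of Lemma 3

*Proof.* We first bound a quadratic form. Let $(f_k)$ be real random variables, zero outside $[1,n]$, such that $\mathbb E(\sum_{k\in\Lambda}f_k)^2\le M|\Lambda|^{2H}$ for every finite interval $\Lambda\subset\mathbb Z$. For $0<q<1$, summing over the intervals that contain two given points shows that

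$$
\sum_{m,k}q^{|m-k|}f_mf_k=(1-q)^2\sum_\Lambda q^{|\Lambda|-1}\Big(\sum_{k\in\Lambda}f_k\Big)^2\ge0.
$$

Fewer than $n+N$ intervals of length $N$ meet $[1,n]$. The geometric law $(1-q)q^{N-1}$ has third moment at most $6(1-q)^{-3}$, so its moment of order $\beta\in[0,3]$ is at most $6(1-q)^{-\beta}$. Consequently, if $n\ge1/(1-q)$,

$$
\mathbb E\sum_{m,k}q^{|m-k|}f_mf_k\le12Mn(1-q)^{1-2H}. \tag{24}
$$

Next, for $y>0$ the scalar operator $(L+y)^{-1}$ has kernel $q^{|m-k|}/S$, where $q\in(0,\rho)$ and

$$
\frac{\rho(1-q)^2}{q}=(1-\rho)^2+y,\qquad S^2=\big((1-\rho)^2+y\big)\big((1+\rho)^2+y\big)\ge y.
$$

Let $q_j,S_j$ correspond to $y=t\mu_0\sigma_j$, where $0<t\le1$. By (17) and (18), $(1-q_j)^2/q_j\le3\mu_0\sigma_p\le3/4$. So $q_j\ge1/3$, and

$$
t\mu_0\sigma_1/3\le(1-q_j)^2\le3\mu_0\sigma_p. \tag{25}
$$

Since $1-q_i\le1-q_iq_j\le(1-q_i)+(1-q_j)$, we obtain $(1-q_iq_j)^{1-2H}\le C\mu_0^{1/2-H}t^{-1/2}$.

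Now use (11) with $r=\mu_0$ and $t=1-s$. Since $A\ge0$, we have $(L+rR+srV)^{-1}\le(L+trR)^{-1}$. The map $P\mapsto\operatorname{tr}[(VP)^2]$ is monotone on positive operators. Hence

$$
J_n(\mu_0)\le\int_0^1\sum_{i,j}\frac{t\mu_0^2}{S_iS_j}\sum_{m,k}(q_iq_j)^{|m-k|}(V_m)_{ij}(V_k)_{ij}\,dt.
$$

Here $t\mu_0^2/(S_iS_j)\le\mu_0/\sigma_1$. Inequality (24) applies by C2, because $q_iq_j<\rho$ and $n\ge1/(1-\rho)$. The expected integrand is therefore at most $Cn\mu_0^{3/2-H}t^{-1/2}$, and integration gives the claim. ∎

## Appendix D: Proof of Lemma 4

*Proof.* Put $f_k:=\rho^{n+1-k}w_k$ on $[1,n]$, and $f_k:=0$ elsewhere. By (6), $\|\Gamma\|_\mu=\mu|\zeta_n[u]|$, where $u$ solves $(L-\mu A)u=f$ with $\zeta_0[u]=0$.

For $z\notin[0,\infty)$ define

$$
\psi(z):=(L-zA)^{-1}f=G(z)\big(I-zVG(z)\big)^{-1}f,\qquad Q(z):=\sum_kf_k^\top\psi_k(z).
$$

On sequences supported in $[1,n]$, the operator $I-zVG(z)$ has determinant $d(z)$. Since $d(\mu)\ne0$, each $\psi_k$ extends continuously from above to the window. There it solves $(L-\mu A)\psi=f$, and (22) shows that $\zeta_0^+[\psi]=\zeta_n^-[\psi]=0$.

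Multiply the $k$-th equation by $\psi_k^*$, sum over $[1,n]$ and take imaginary parts. By (23),

$$
2\operatorname{Im}Q(\mu)=|\zeta_0[\psi]|^2+|\zeta_n[\psi]|^2.
$$

As $\psi-u$ solves the homogeneous equation, $\zeta_n[u]=\zeta_n[\psi]-T_n\zeta_0[\psi]$. Thus

$$
\|\Gamma\|_\mu^2\le2\mu^2(1+\|T_n\|^2)\operatorname{Im}Q(\mu)\le10\mu^2e^{2h(\mu)}\operatorname{Im}Q(\mu).
$$

The first claim follows with $Z:=\mu^2e^{-J_n(\mu_0)}\operatorname{Im}Q(\mu)$.

By the spectral theorem for the operator $K_1$ of Appendix B, $Q(z)=\int(1-zt)^{-1}\nu(dt)$ with a finite positive measure $\nu$ on $[0,\infty)$. So $\operatorname{Im}Q$ is non-negative and harmonic in the upper half-plane, and it dominates the Poisson integral of its boundary values on $[\mu_0,2\mu_0]$. Evaluating at $i\mu_0$ gives

$$
\frac1{\mu_0}\int_{\mu_0}^{2\mu_0}\operatorname{Im}Q(\mu)\,d\mu\le5\pi\operatorname{Im}Q(i\mu_0)\le5\sqrt2\,\pi\,Q(-\mu_0).
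$$

Take $r=\mu_0$ in (11). Every eigenvalue $x$ of $I+Y$ is positive and satisfies $x-1-\log x\le J_n(\mu_0)$. Hence $\|(I+Y)^{-1}\|\le e^{1+J_n(\mu_0)}$, and

$$
Q(-\mu_0)\le e^{1+J_n(\mu_0)}\langle f,(L+\mu_0R)^{-1}f\rangle.
$$

It follows that $\mathbb EZ\le C\mu_0^2\,\mathbb E\langle f,(L+\mu_0R)^{-1}f\rangle$.

The weights $\rho^{n+1-k}$ are monotone and lie in $[0,1]$. So the sum of $f$ over an interval is a combination of sums of $w$ over subintervals, with non-negative coefficients of total at most one. By C2 and Minkowski's inequality, (24) applies to each coordinate of $f$. With (25) for $t=1$, and $S_j\ge\sqrt{\mu_0\sigma_1}$, we conclude that

$$
\mathbb EZ\le C\mu_0^2\cdot\mu_0^{-1/2}\cdot n\mu_0^{1/2-H}=Cn\mu_0^{2-H}.\qquad∎
$$

## Appendix E: Proof of Lemma 5

*Proof.* For real $l$, the sequence $u_n=e^{n(l+i\omega)}u_0$ in $\mathbb C\cong\mathbb R^2$ solves $(L-\mu A)u=0$ exactly when

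$$
\big(1+\gamma-\mu-2\rho\cosh(l+i\omega)\big)u_0=\mu\delta\xi\,\bar u_0.
$$

A solution $u_0\ne0$ exists if the bracket has modulus $\mu\delta$. At $l=0$ its modulus is $|\mu_\omega-\mu|\le\mu\delta/2$, and it tends to infinity with $l$. So a solution exists for some $l>0$, and $\ell(\mu)\ge l$.

For this $l$, the triangle inequality gives

$$
\mu\delta/2\le2\rho\,|\cosh(l+i\omega)-\cos\omega|=4\rho\sinh(l/2)\sqrt{\sinh^2(l/2)+\sin^2\omega}.
$$

We have $\rho^2\sin^2\omega\le4\rho\sin^2(\omega/2)\le\mu_\omega\le3\mu/2$, and $\mu\le2\mu_\omega\le8$. If $l<\delta\sqrt\mu/16$, then $\sinh(l/2)\le l\le\sqrt\mu$. The right-hand side would then be at most $8l\sqrt\mu<\mu\delta/2$, a contradiction. ∎

## Appendix F: Proof of Lemma 6

*Proof.* The assumptions give $\rho>1/2$ and, by (7), $\mu/4\le\Omega^2\le4\mu$. Also $\sin^2(\varphi/2)\le\mu/(4\rho)\le1/8$, so $\varphi<\pi/4$. Put $g:=2\mu\delta/\Omega$, which lies in $[\delta\sqrt\mu,4\delta\sqrt\mu]$.

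Take a real solution with deterministic non-zero initial values, so that $\zeta^-_n=\overline{\zeta^+_n}$. The phase $\vartheta_n:=\arg(e^{i\varphi}\zeta^+_{n-1})$ is independent of $\xi_n$. From (6) and (8),

$$
\zeta_n^+=e^{i\varphi}\zeta_{n-1}^+\big(1+ig\xi_ne^{-i\vartheta_n}\cos\vartheta_n\big).
$$

For small $\delta_0$, expanding the logarithm gives $\vartheta_{n+1}=\vartheta_n+\varphi+O(g)$ modulo $2\pi$, and

$$
\mathbb E\log\frac{|\zeta_n^+|}{|\zeta_{n-1}^+|}=\frac{g^2}8\,\mathbb E\big[1+2\cos2\vartheta_n+\cos4\vartheta_n\big]+O(g^3),
$$

with absolute implied constants. For $k=2,4$, telescoping yields

$$
|1-e^{ik\varphi}|\,\Big|\sum_{n=1}^Ne^{ik\vartheta_n}\Big|\le2+O(Ng).
$$

Since $|1-e^{ik\varphi}|\ge2\sin\varphi\ge\sqrt\mu/2$, the time averages of both cosines are $O(\delta)$ as $N\to\infty$. Hence $\ell(\mu)\ge\frac{g^2}8(1-O(\delta))$. This is at least $\delta^2\mu/16$ if $\delta_0$ is small enough. ∎
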